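# Energy-Brown: Admissible Denoisers meet Recurrent Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, Tweedie's formula turns a denoiser into a drift, and Brown's theorem shows that this drift decides whether the denoiser can be uniformly improved. Leban's Energy-Tweedie identity supplies such a drift for distributional denoisers under Gibbs noise. We ask whether it still decides admissibility. For regular convex noise potentials, we prove that a denoiser with bounded energy-score risk is admissible if and only if it is the posterior of a possibly infinite prior and the Langevin sampler driven by its Energy-Tweedie field is recurrent. No smoothness or symmetry is assumed of the prior. In the generalized Gaussian family the result is sharp: the equivalence holds for every shape $\beta\ge1$ and fails for every $\beta<1$, in every dimension. As consequences, we obtain an invariance of admissibility along noise-parameter paths and an explicit admissible analogue of the James–Stein estimator.

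## 1 Introduction

Tweedie's formula has a decision-theoretic companion. Call a denoiser *admissible* if no competitor does at least as well at every clean signal and better at some. For Gaussian noise and squared loss, Brown [2] proved that a denoiser of bounded risk is admissible exactly when it is a formal posterior mean and the diffusion driven by its Tweedie residual is recurrent. Stein's paradox then corresponds to the transience of Brownian motion in dimension three and above.

Leban [1] replaces Gaussian noise by Gibbs noise, the posterior mean by the posterior law, and squared loss by a kernel score. In that setting each denoiser again has a vector field, and this field drives a Langevin sampler. **Does the behavior of the sampler still determine whether the denoiser can be improved?**

Brown's argument does not carry over. It rests on an identity between excess risk and a Dirichlet integral of the noisy marginal. The energy score has no such identity, since it evaluates the whole posterior while the drift records a single expectation. Our contributions are:

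- **A characterization.** For regular convex potentials, admissibility and recurrence are equivalent among all posteriors of bounded risk, and every admissible denoiser of finite risk is a posterior (Thm. 6).
- **A sharp threshold.** For generalized Gaussian noise with $\beta<1$, recurrence remains necessary but is no longer sufficient. For $1\le\beta<2$ and the matched score, bounded risk cannot be weakened to finite risk (Thm. 7).
- **Invariance along paths.** For $\beta>1$, being admissible with bounded risk is a property of the prior alone (Cor. 9).
- **Admissible shrinkage.** For $d\ge3$, an explicit admissible posterior beats the flat-prior posterior at every clean signal (Prop. 10).

## 2 Background

### 2.1 Distributional Denoisers and the Energy Score

We observe $Y=x+\epsilon\in\mathbb R^d$, where $\epsilon$ has the positive continuous Gibbs density $q=Z^{-1}e^{-c\mathcal E}$. A *denoiser* is a Markov kernel $Q=(Q_y)$, which reports a law for $x$.

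The loss is the Mahalanobis energy score with exponent $\alpha\in(0,2)$. After whitening we may take its norm to be Euclidean. For a finite signed measure $\mu$ of total mass zero, put

$$\|\mu\|^2=A_{d,\alpha}\int|\hat\mu(\xi)|^2\,|\xi|^{-d-\alpha}\,d\xi,$$

with $A_{d,\alpha}$ chosen so that $\|\delta_x-\delta_y\|^2=|x-y|^\alpha$. If $P$ has a finite $\alpha$-th moment, then [7]

$$\mathrm{ES}_\alpha(P,x)=\mathbb E|X-x|^\alpha-\tfrac12\mathbb E|X-X'|^\alpha=\|P-\delta_x\|^2,\qquad X,X'\overset{\rm iid}\sim P.$$

The last expression defines the score, in $[0,\infty]$, for every $P$. The *risk* is

$$R(x,Q)=\int\|Q_y-\delta_x\|^2\,q(y-x)\,dy.$$

It is *finite* if it is finite at every $x$, and *bounded* if $\sup_xR(x,Q)<\infty$. We call $Q$ *admissible* if no $Q'$ satisfies $R(\cdot,Q')\le R(\cdot,Q)$ with strict inequality somewhere. Denoisers that agree for almost every $y$ are identified.

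A *prior* is a nonzero Radon measure $\pi$ whose marginal $m=\pi*q$ is finite almost everywhere. Its *posterior* is $P_y(dx)=q(y-x)\pi(dx)/m(y)$.

Let $\pi'$ be a compactly supported prior, with marginal $m'$ and posterior $P'$. The bias–variance decomposition at each frequency gives

$$\int R(x,Q)\,d\pi'=\int R(x,P')\,d\pi'+\Delta(\pi',Q),\qquad \Delta(\pi',Q)=\int m'(y)\|Q_y-P'_y\|^2dy. \tag{1}$$

The first term on the right is finite, and we call $\Delta$ the *regret*. The next lemma is the classical Stein–Blyth criterion [3–5], which we prove for our action space in App. A.1.

**Lemma 1.** *Let $Q$ have finite risk.*

1. *If $Q$ is admissible, there are finitely supported priors $\pi_n\ge\delta_0$ with $\Delta(\pi_n,Q)\to0$.*
2. *If compactly supported priors $\pi_n\ge\pi_0\ne0$ satisfy $\Delta(\pi_n,Q)\to0$, then $Q$ is admissible.*

### 2.2 The Energy-Tweedie Field and Recurrence

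Following [1], the *Energy-Tweedie field* of a denoiser, where it exists, is

$$s_Q(y)=-c\int\nabla\mathcal E(y-x)\,Q_y(dx).$$

It is $-c$ times the path derivative of the kernel score induced by $\mathcal E$. For a posterior, the Energy-Tweedie identity reads $s_P=\nabla\log m$. The Langevin sampler

$$dY_t=s_P(Y_t)\,dt+\sqrt2\,dW_t \tag{2}$$

is then the diffusion with Dirichlet form $\int|\nabla H|^2m$.

We say that $m$, or the sampler, is *recurrent* if, for every ball $B$,

$$\inf\Big\{\int|\nabla H|^2\,m\,dy:\ H\in C_c^\infty,\ H\ge1\text{ on }B\Big\}=0. \tag{3}$$

This is the standard analytic form of recurrence [8, §1.6], and the only form we use. It is unaffected by linear changes of variables, and by multiplying $m$ by a function bounded above and away from zero.

## 3 Brown-Like Inequalities for Gibbs Noise

**Definition 2 (Regular convex and heavy potentials).** Let $\mathcal E\ge0$ be even, with $\mathcal E(0)=0$.

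- It is *regular convex of order $\beta\ge1$* if it is convex, satisfies $\mathcal E(u)\asymp|u|^\beta$ for $|u|\ge1$, and is $C^\infty$ on some nonempty open cone.
- It is *heavy* if $\mathcal E(u)=|u|^\beta$ with $0<\beta<1$.

Regular convex examples include $\|u\|_{\Sigma^{-1}}^\beta$ and $\sum_i|u_i|^\beta$ for $\beta\ge1$, as well as the logistic and Huber potentials. From now on $\mathcal E$ is regular convex or heavy, and $\alpha\in(0,2)$ is arbitrary.

**Proposition 3 (Admissible Denoisers Are Posteriors).** *Every admissible denoiser $Q$ of finite risk is the posterior of a prior. Its marginal $m$ is finite, positive and continuous, and $s_Q=\nabla\log m$ almost everywhere.*

In particular, admissibility forces the Energy-Tweedie field to be conservative. Bounded risk forces the prior to be regular on a large scale.

**Lemma 4.** *Suppose the posterior $P$ of $\pi$ has bounded risk. Then $\sup_y\|P_y-\delta_y\|<\infty$. Moreover, there is $r_0\ge1$ such that, for each fixed $r\ge r_0$,*

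$$m(y)\asymp\pi(B(y,r))\asymp m(y')\qquad\text{whenever }|y-y'|\le r.$$

Given such a prior, tile $\mathbb R^d$ by the cubes $I_z=z+[-r_0,r_0)^d$, for $z\in\mathbb L=2r_0\mathbb Z^d$. Write $z'\sim z$ if the closures of the two cubes meet, allowing $z'=z$. For a finitely supported $h:\mathbb L\to[0,\infty)$, define

$$G_z=\max_{z'\sim z}|h_{z'}-h_z|,\qquad \mathcal D(h)=\sum_zm(z)\,G_z^2.$$

We also regard $h$ as a function on $\mathbb R^d$ that is constant on each cube. Fix $k\in C_c^\infty$ with $0\le k\le1$ and $k=1$ on $I_0$, and set $k_z=k(\cdot-z)$.

For $\mathcal N(0,\sigma^2I)$ noise and squared loss, the regret equals $4\sigma^4\int|\nabla\sqrt{m'/m}|^2m$. The following two inequalities take the place of that identity.

**Proposition 5 (Regret and Dirichlet Energy).** *Suppose the posterior $P$ of $\pi$ has bounded risk. The constants below do not depend on $\pi'$ or $h$.*

*(a) For every compactly supported prior $\pi'$, the function $h_z=\sqrt{\pi'(k_z)/\pi(k_z)}$ satisfies*

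$$\mathcal D(h)\le C\,\Delta(\pi',P).$$

*(b) If $\mathcal E$ is regular convex, then every finitely supported $h\ge0$ with $h\not\equiv0$ satisfies*

$$\Delta(h^2\pi,P)\le C\,\mathcal D(h).$$

*(c) If $\mathcal E$ is heavy, the inequality in (b) holds provided that, for some $K$ and some $\vartheta<1$,*

$$m(x)\le K\,e^{\vartheta c\mathcal E(x-y)}\,m(y)\qquad\text{for all }x,y. \tag{4}$$

For a heavy potential, every marginal satisfies (4) with $K=\vartheta=1$. Condition (4) therefore asks only for a strict improvement of the automatic exponent. The proofs are in App. A.2.

## 4 The Admissibility–Recurrence Theorem

**Theorem 6 (Admissibility and Recurrence).** *Let $\mathcal E$ be regular convex, and let $Q$ be any denoiser of bounded risk. Then*

$$\boxed{\,Q\text{ is admissible}\iff Q\text{ is a posterior and its Energy-Tweedie sampler is recurrent.}\,}$$

*If $\mathcal E$ is heavy, the implication $\Rightarrow$ still holds, and the implication $\Leftarrow$ holds under (4).*

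The restrictions on the tails and on the risk are both needed.

**Theorem 7 (Recurrence Without Admissibility).** *Let $\mathcal E(u)=|u|^\beta$ and $d\ge1$.*

1. *If $0<\beta<1$, there is an inadmissible posterior with bounded risk and a recurrent sampler.*
2. *If $1\le\beta<1+\alpha/2$, there is an inadmissible posterior with finite risk and a recurrent sampler.*

The proofs are in App. A.3. The prior in Theorem 7 is a row of tall peaks separated by valleys. Between peaks at distance $L$, the valley floor of $m$ has width of order $L^{1-\beta}$, which diverges exactly when $\beta<1$. The sampler must cross the floor in small steps. A posterior draw from the floor reaches either peak directly, and the energy score registers those draws.

**Corollary 8 (The generalized Gaussian case).** *Take $q(u)\propto\exp(-\frac\lambda\beta\|u\|_{\Sigma^{-1}}^\beta)$ with $0<\beta<2$, and the matched score $\mathrm{ES}_{\Sigma^{-1},\beta}$. The equivalence of Theorem 6 holds for all denoisers of bounded risk if and only if $\beta\ge1$. For no such $\beta$ does it hold for all denoisers of finite risk.*

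This is the case $\alpha=\beta$ of Theorems 6 and 7. The table compares it with Brown's theorem, for posteriors of bounded risk.

| | $\beta=2$ (Brown) | $1\le\beta<2$ | $0<\beta<1$ |
|---|---|---|---|
| Report | posterior mean | posterior law | posterior law |
| Loss | squared error | energy score | energy score |
| Admissible $\Rightarrow$ recurrent | yes | yes | yes |
| Recurrent $\Rightarrow$ admissible | yes | yes | **no** |

## 5 Applications and Consequences

### 5.1 Noise-Parameter Paths

Call $\pi$ *moderate* if, for some $r$ and $K$,

$$0<\pi(B(y,r))\le K\,\pi(B(y',r))\qquad\text{whenever }|y-y'|\le1.$$

**Corollary 9.** *Let $\mathcal E$ be regular convex of order $\beta$. If the posterior of $\pi$ has bounded risk, then $\pi$ is moderate, and the converse holds when $\beta>1$. A posterior of bounded risk is admissible if and only if the weight $y\mapsto\pi(B(y,r))$ satisfies (3).*

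Neither condition involves the noise or the score. Consider a path $t\mapsto(\beta_t,\lambda_t,\Sigma_t)$ as in [1], with $\beta_t>1$. The posterior of a moderate prior is admissible either along the whole path or nowhere on it, whichever energy exponents are used.

### 5.2 Shrinkage

For the prior $(1+|x|)^\tau dx$, we have $m\asymp(1+|y|)^\tau$, the risk is bounded, and (4) holds. The radial weight is recurrent exactly when $\int^\infty r^{1-d-\tau}dr=\infty$. Hence the posterior is admissible exactly when $\tau\le2-d$.

In particular, the flat-prior posterior $Q^0_y=q(\cdot-y)$ is inadmissible for $d\ge3$. It has an explicit improvement that cannot itself be improved. Let $\epsilon'$ be an independent copy of $\epsilon$, and set

$$\Gamma=-\tfrac12\,\mathbb E\big[\epsilon\,\epsilon'^{\top}|\epsilon-\epsilon'|^\alpha\big].$$

**Proposition 10 (An Admissible James–Stein Posterior).** *Let $d\ge3$. The matrix $\Gamma$ is positive definite. For all sufficiently large $b$, the posterior of*

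$$\pi_b(x)=(b^2+x^\top\Gamma^{-1}x)^{-(d-2)/2}$$

*is admissible and has strictly smaller risk than $Q^0$ at every $x$.*

Both results are proved in App. A.4.

## 6 Related Work

The model for Theorem 6 is Brown's theorem [2], refined by Srinivasan [9] and transferred to Poisson means by Johnstone [10]. Roshka [11] studies the reach of Brown's radial tests in the Gaussian problem. For non-Gaussian location families, Brown treated invariant point estimators [12] and proposed a general heuristic [13]. Maruyama and Takemura [14] give sufficient conditions for spherically symmetric families and regular priors. Theorem 6 differs in covering every rule of bounded risk, in both directions, for a distribution-valued decision.

The closest work on posterior laws is Eaton's [15, 16]. He shows that recurrence of a Markov chain built from the model and the prior is sufficient for admissibility in a broad class of decision problems. For predictive densities under logarithmic loss, see Komaki [17] and Brown, George and Xu [18] in the Gaussian case, Takanashi and McAlinn [19] for infinitely divisible location models, and Li and Komaki [20] for Gamma models. We know of no published admissibility characterization for the energy score, and no earlier appearance of the threshold $\beta=1$. Existing theory for energy-score training, such as [21], bounds excess risk under a given data law.

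Several of our tools are classical. Proposition 3 follows the pattern of Sacks's complete class theorem [6]. The passage between diffusions and networks is that of Kanai [22]. The Cauchy–Schwarz step in Proposition 5(c) follows Eaton. Proposition 10 combines a smoothed version of Stein's harmonic prior with a risk expansion of the kind used in [13].

## 7 Discussion

For regular convex potentials, the large-scale behavior of the Energy-Tweedie sampler decides the admissibility of an entire posterior of bounded risk. In the generalized Gaussian family, Laplace noise is the last case in which this is true.

The results are population statements and concern no particular trained model. For $\beta<1$ we do not characterize admissibility when (4) fails, and the proof of Theorem 7 suggests that a criterion must allow long jumps. The Student-t potential of [1], with its logarithmic kernel score, is not covered.

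## A Appendix

We write $\Phi=c\mathcal E$. When $\mathcal E(u)=|u|^\beta$, we rescale so that $c=1$. The constants $C$ (large), $\kappa$ (small) and those implicit in $\lesssim$ may depend on $d$, $\alpha$, the noise and the fixed prior $\pi$. They never depend on a competing prior, on $h$, or on the points considered.

For a finite signed measure $\nu$, set

$$N_y(\nu)=\|\nu-\nu(\mathbb R^d)\delta_y\|.$$

This is a seminorm, possibly infinite. Minkowski's inequality gives

$$N_y(\nu)\le\int|x-y|^{\alpha/2}\,d|\nu|,\qquad N_y(\nu)\le N_z(\nu)+|\nu|(\mathbb R^d)\,|y-z|^{\alpha/2}. \tag{5}$$

### A.1 Proofs of Section 2

**Lemma A.1.**

*(a) If $|\nu|\le\nu'$, then $N_y(\nu)\lesssim N_y(\nu')$.*

*(b) Every probability measure $P$ satisfies $P(|X-y|>r)\lesssim r^{-\alpha/2}N_y(P)$.*

*(c) For $\phi\in C_c^\infty$ and $\mu$ of mass zero, $|\mu(\phi)|\le\|\phi\|_*\|\mu\|$. Here $\|\cdot\|_*$ is translation invariant, $\|\phi(\cdot/r)\|_*=r^{-\alpha/2}\|\phi\|_*$, and $\|\phi\|_*\lesssim\|\phi\|_{H^{d+1}}$.*

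*Proof.* Take $y=0$ and put $T(r)=|\nu|(|x|>r)$. Then

$$|\hat\nu(\xi)-\hat\nu(0)|\le\int\min(2,|\xi||x|)\,d|\nu|=2\int_0^1T(2t/|\xi|)\,dt.$$

Minkowski's inequality and $\int_0^1t^{-\alpha/2}dt<\infty$ yield

$$N_0(\nu)^2\lesssim\int_0^\infty r^{\alpha-1}T(r)^2\,dr.$$

Now let $\nu\ge0$. For $|x|>r$, the average of $1-\cos(\xi\cdot x)$ over $|\xi|\le1/r$ is bounded below by a positive constant. Hence

$$T(r)^2\lesssim r^d\int_{|\xi|\le1/r}|\hat\nu(\xi)-\hat\nu(0)|^2d\xi.$$

Integrating against $r^{\alpha-1}dr$ gives the reverse inequality $\int r^{\alpha-1}T^2\lesssim N_0(\nu)^2$. This proves (a), and (b) follows because $T$ is nonincreasing.

Part (c) follows from Parseval's identity and Cauchy–Schwarz, with $\|\phi\|_*^2=C\int|\hat\phi|^2|\xi|^{d+\alpha}d\xi$. ∎

#### Proof of Lemma 1

*Part 2.* Suppose $R(\cdot,Q')\le R(\cdot,Q)$. By (1), $\Delta(\pi_n,Q')\le\Delta(\pi_n,Q)$. The triangle inequality then gives

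$$\int(\pi_0*q)(y)\,\|Q'_y-Q_y\|^2dy\le4\Delta(\pi_n,Q)\to0.$$

So $Q'=Q$ almost everywhere.

*Part 1.* Let $\mathcal H=L^2(A_{d,\alpha}|\xi|^{-d-\alpha}d\xi)$, and let $\mathcal C\subset\mathcal H$ be the convex set of functions $\hat P-1$ with $N_0(P)<\infty$.

If $\hat P_n-1$ converges in $\mathcal H$, then $(P_n)$ is tight by Lemma A.1(b). Every weak limit point $P$ has $\hat P-1$ equal to the $\mathcal H$-limit. Thus $\mathcal C$ is closed, and convergence in $\mathcal C$ implies weak convergence of the measures.

The denoisers with $R(0,\cdot)<\infty$ are therefore the $\mathcal C$-valued elements of $L^2(q\,dy;\mathcal H)$. Each $R(x,\cdot)$ is convex, and lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous. The sublevel sets of $R(0,\cdot)$ are weakly compact.

Suppose that the infimum $\varepsilon$ of $\Delta(\pi',Q)$ over finitely supported $\pi'\ge\delta_0$ is positive. Put $r(x)=R(x,Q)-\varepsilon\mathbf 1_{x=0}$. For a finite set $F\ni0$, consider

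$$V=\{v\in\mathbb R^F:\ v\ge R(\cdot,Q')|_F\text{ for some }Q'\}.$$

This set is convex, and it is closed by the preceding paragraph. If $r|_F\notin V$, strict separation gives a nonzero measure $\pi'\ge0$ on $F$ with

$$\int r\,d\pi'<\int R(x,P')\,d\pi'.$$

By (1), this says $\Delta(\pi',Q)<\varepsilon\pi'\{0\}$. After rescaling $\pi'$, this contradicts the definition of $\varepsilon$.

So $r|_F\in V$ for every $F$. By weak compactness, some $Q'$ satisfies $R(x,Q')\le r(x)$ for all $x$. Hence $Q$ is inadmissible. ∎

### A.2 Proofs of Section 3

**Lemma A.2.** *For each $r\ge1$ there are points $v_1,\dots,v_J$ and a constant $C$ such that, for all $u$ and all $w_1,\dots,w_J$ in the unit ball,*

$$\sup_{|w|\le r}q(u+w)\le C\sum_jq(u+v_j+w_j).$$

*Proof.* For a heavy potential, $|\Phi(u)-\Phi(u')|\le|u-u'|^\beta$, so we may take $J=1$ and $v_1=0$.

In the convex case, let $K$ be large and let $(v_j)$ be a $1$-net of $B(0,K+r)$. Put $u'=u+w$. The range $|u'|<K$ is covered by continuity and positivity of $q$.

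For $|u'|\ge K$, put $\theta=K/|u'|$ and choose $v_j$ within distance $1$ of $w-\theta u'$. Then

$$u+v_j+w_j=(1-\theta)u'+\theta v,\qquad |v|\le2|u'|/K.$$

For $K$ large, the growth condition gives $\Phi(v)\le\Phi(u')$. Convexity then gives $\Phi(u+v_j+w_j)\le\Phi(u')$. ∎

#### Proof of Proposition 3

Take $\pi_n$ from Lemma 1, with marginals $m_n\ge q$ and posteriors $P^n$. Along a subsequence, $\|P^n_y-Q_y\|\to0$ for all $y$ in a set $A$ of full measure. For these $y$, $P^n_y\to Q_y$ weakly.

Fix $y_0\in A$ and put $\pi=Q_{y_0}/q(y_0-\cdot)$. For $y\in A$ and $\phi\in C_c$,

$$P^n_y(\phi)=\frac{m_n(y_0)}{m_n(y)}\;P^n_{y_0}\!\left(\phi\,\frac{q(y-\cdot)}{q(y_0-\cdot)}\right).$$

The last factor tends to $\pi(\phi\,q(y-\cdot))$. Choose $\phi\ge0$ for which both this limit and $Q_y(\phi)$ are positive. It follows that $m_n(y_0)/m_n(y)$ has a finite positive limit. Hence $Q_y\propto q(y-\cdot)\pi$, and $m<\infty$ on $A$.

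For any prior, apply Lemma A.2 with the $w_j$ chosen so that $m(y+v_j+w_j)<\infty$. This shows that

$$\bar\nu_{y,r}(dx)=\sup_{|w|\le r}q(y+w-x)\,\pi(dx)$$

is a finite measure for all $y$ and $r$. So $m$ is finite and continuous.

In the convex case, convexity and growth give $|\nabla\Phi(u)|\lesssim(1+|u|)^{\beta-1}$. For $|u|\ge1$, convexity also gives $q(u-u/|u|)\ge q(u)e^{\Phi(u)/|u|}$. Hence $|\nabla q(u)|\lesssim\sup_{|w|\le1}q(u+w)$. In the heavy case, $|\nabla q(u)|\lesssim q(u)+|u|^{\beta-1}\mathbf 1_{|u|\le1}$.

In both cases $|\nabla q|*\pi$ is locally integrable. By Fubini's theorem, the weak gradient of $m$ is $\nabla q*\pi=m\,s_Q$. ∎

#### Proof of Lemma 4

For $y\in B(x,1)$ we have $N_y(P_y)\le\|P_y-\delta_x\|+1$. Bounded risk therefore gives a constant $C_0$ such that every unit ball contains a *good* point $y$, meaning that $N_y(P_y)\le C_0$.

By Lemma A.1(b), there is $r_1$ such that $P_y(B(y,r_1))\ge\frac12$ at every good point. At such a point, $m(y)\le2q(0)\,\pi(B(y,r_1))$.

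For arbitrary $y$, Lemma A.2 gives

$$\bar\nu_{y,r}\le C\sum_jm(y_j)P_{y_j}, \tag{6}$$

where the $y_j$ are good points within a bounded distance of $y$. Take $r=1$ and compare total masses. For a suitable $r_0$, we get $m(y')\lesssim\pi(B(y,r_0))$ whenever $|y'-y|\le1$.

On the other hand, $\pi(B(y,r))\le m(y)/\inf_{B(0,r)}q$. So $m(y')\lesssim m(y)$ for $|y'-y|\le1$, and iteration gives the stated comparisons.

Finally, (5), (6) and Lemma A.1(a) give, for each fixed $r$,

$$\bar\nu_{y,r}(\mathbb R^d)+N_y(\bar\nu_{y,r})\lesssim m(y). \tag{7}$$

Since $m(y)P_y\le\bar\nu_{y,r}$, it follows that $N_y(P_y)\lesssim1$. ∎

Conversely, $\sup_yN_y(P_y)<\infty$ implies bounded risk, because $\mathbb E|\epsilon|^\alpha<\infty$.

#### Proof of Proposition 5

For a competing prior $\pi'$, write

$$t(y)=\frac{m'(y)}{m(y)},\qquad e(y)=m'(y)\,\|P'_y-P_y\|^2,$$

so that $\Delta(\pi',P)=\int e$. The next lemma does not require bounded risk.

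**Lemma A.3.** *Let $0\le\phi\in C_c^\infty$, and let $\psi=\phi\,q(y-\cdot)$ satisfy $\pi(\psi)>0$. Then $g=\pi'(\psi)/\pi(\psi)$ satisfies*

$$\big(\sqrt g-\sqrt{t(y)}\big)^2\le\frac{m(y)\,\|\phi\|_*^2}{\pi(\psi)^2}\,e(y).$$

*Proof.* We have $P'_y(\phi)-P_y(\phi)=\pi(\psi)(g-t(y))/m'(y)$. Apply Lemma A.1(c) and the inequality $(\sqrt g-\sqrt t)^2\le(g-t)^2/t$. ∎

**Part (a).** The potential is smooth on arbitrarily large balls. We can therefore fix $v$ such that

$$\phi=k_{z'}/q(y-\cdot)$$

is smooth, with $\|\phi\|_*\lesssim1$, uniformly over $z\in\mathbb L$, $z'\sim z$ and $y\in B(z+v,1)$. For this $\phi$ we have $\psi=k_{z'}$, and Lemma 4 gives $\pi(k_{z'})\asymp m(y)\asymp m(z)$. Lemma A.3 yields

$$m(z)\big(h_{z'}-\sqrt{t(y)}\big)^2\lesssim e(y).$$

Use this for $z'$ and for $z$, with the same $y$, and average over $y$:

$$m(z)G_z^2\lesssim\int_{B(z+v,1)}e.$$

These balls are disjoint, so summing over $z$ proves (a).

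**Part (b).** Let $f=h^2$ and $\pi'=f\pi$. Put $M_z=\max_{z'\sim z}h_{z'}$. A segment passes through a chain of distinct adjacent cubes, so

$$|f(x)-f(y)|\le2\sum_{z:\,I_z\cap[y,x]\ne\emptyset}G_zM_z. \tag{8}$$

For $p\in[y,x]$, convexity and $\Phi(0)=0$ give

$$\Phi(y-x)\ge\Phi(y-p)+\Phi(p-x). \tag{9}$$

This is the inequality that fails for heavy potentials. The bound on $\nabla\Phi$ also gives, for bounded $w$,

$$0.9\,\Phi(u)-C\le\Phi(u+w)\le1.1\,\Phi(u)+C. \tag{10}$$

Fix $y$ and set $\nu=(f-f(y))\,q(y-\cdot)\,\pi$. Write $\bar\nu_z=\bar\nu_{z,r}$ with $r=r_0\sqrt d$. Then (8)–(10) give

$$|\nu|\lesssim\sum_zG_zM_z\,e^{-0.9\Phi(y-z)}\,\bar\nu_z.$$

Direct substitution shows that $m'(y)(P'_y-P_y)=\nu-\nu(\mathbb R^d)P_y$. The norm of this measure is at most $N_y(\nu)+|\nu|(\mathbb R^d)N_y(P_y)$. By Lemma A.1(a), Lemma 4, (5) and (7),

$$m'(y)\|P'_y-P_y\|\lesssim\sum_zG_zM_z\,m(z)\,(1+|y-z|)\,e^{-0.9\Phi(y-z)}. \tag{11}$$

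Next, for each $z$, keep in $m'(y)$ only the cube on which $M_z$ is attained. That cube has $\pi$-mass comparable to $m(z)$. By (10),

$$m'(y)\gtrsim M_z^2\,m(z)\,e^{-1.1\Phi(y-z)}.$$

Divide (11) by $\sqrt{m'(y)}$, using this bound separately in each term:

$$\sqrt{e(y)}\lesssim\sum_zG_z\sqrt{m(z)}\;K(y-z),\qquad K(u)=(1+|u|)e^{-0.35\Phi(u)}.$$

We have $\sup_y\sum_zK(y-z)<\infty$ and $\int K<\infty$. Cauchy–Schwarz therefore gives $\int e\lesssim\mathcal D(h)$.

**Part (c).** Lemma 4 and (4) give $P_y(I_z)\lesssim e^{-(1-\vartheta)|y-z|^\beta}$. So every moment of $|X-y|$ under $P_y$ is bounded uniformly in $y$.

Put $a=P_y(h^2)^{1/2}$. Then $m'(y)=a^2m(y)$ and $a^2(P'_y-P_y)=(h^2-a^2)P_y$. By (5), Cauchy–Schwarz and $P_y((h+a)^2)\le4a^2$,

$$e(y)\le4\,m(y)\int|x-y|^\alpha(h(x)-a)^2\,P_y(dx).$$

Minkowski's inequality gives $(a-h(y))^2\le P_y((h-h(y))^2)$. Also, the segment $[y,x]$ meets $O(1+|x-y|)$ cubes. Hence

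$$e(y)\lesssim\int(1+|x-y|)^3\sum_{z:\,I_z\cap[y,x]\ne\emptyset}G_z^2\;q(y-x)\,\pi(dx).$$

Integrate in $y$, and split according to $n\le|x-y|<n+1$. In a term involving $z$, both $x$ and $y$ lie in $B(z,n+C)$. By Lemma 4 and (4), this ball has $\pi$-mass at most $C(n+1)^de^{\vartheta n^\beta}m(z)$. The coefficient of $G_z^2$ is therefore at most

$$C\,m(z)\sum_{n\ge0}(n+1)^{3+2d}e^{-(1-\vartheta)n^\beta}\lesssim m(z).\qquad∎$$

### A.3 Proofs of Section 4

#### Proof of Theorem 6

We first show that, for a posterior of bounded risk, (3) is equivalent to

$$\inf\{\mathcal D(h):\ h\ge0\text{ finitely supported},\ h_0\ge1\}=0. \tag{12}$$

Assume (3), and take $H\ge1$ on $I_0$. Let $h_z$ be the absolute value of the mean of $H$ on $I_z$. The Poincaré inequality on blocks of $3^d$ cubes, together with Lemma 4, gives $\mathcal D(h)\lesssim\int|\nabla H|^2m$. So (12) holds.

Conversely, take $h^n$ with $h^n_0\ge1$ and $\mathcal D(h^n)\to0$. Let $H_n$ be the convolution of $h^n$ with a fixed mollifier of small radius. On $I_z$ we have $|\nabla H_n|\lesssim G_z$, so $\int|\nabla H_n|^2m\to0$. For each fixed $z$ we have $h^n_z-h^n_0\to0$. Hence $2H_n\ge1$ on any given ball for large $n$, which proves (3).

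Now let $Q$ be admissible with bounded risk. By Proposition 3, it is the posterior of a prior $\pi$. Apply Proposition 5(a) to the priors $\pi_n\ge\delta_0$ of Lemma 1. This gives functions $h^n$ with

$$h^n_0\ge\pi(k_0)^{-1/2},\qquad\mathcal D(h^n)\to0.$$

After rescaling, (12) follows.

For the converse, take $h^n$ as in (12). The priors $(h^n)^2\pi$ are compactly supported and dominate $\pi|_{I_0}\ne0$. Their regrets tend to zero by Proposition 5(b) or 5(c). Lemma 1 gives admissibility. ∎

#### Proof of Theorem 7

We treat both parts together. In both, $\beta<2$.

**Step 1: one peak.** In part 1, put $\gamma=\alpha/2$ and $\pi_*(dx)=(1+|x|)^\gamma e^{-|x|^\beta}dx$. In part 2, put $\gamma=0$ and $\pi_*=\delta_0$. In both cases,

$$\sigma:=1-\beta+\alpha/2-\gamma>0,\qquad(\pi_**q)(y)\asymp(1+|y|)^\gamma e^{-|y|^\beta}. \tag{13}$$

Only the second assertion in part 1 needs proof. For $0\le a\le b$, concavity gives $(a+b)^\beta\le b^\beta+\beta a^\beta$. With $\rho=\min(|x|,|y-x|)$, it follows that

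$$(1+|x|)^\gamma(1+|y-x|)^\gamma e^{-|x|^\beta-|y-x|^\beta}\le(1+|y|)^\gamma e^{-|y|^\beta}\,(1+\rho)^{2\gamma}e^{-(1-\beta)\rho^\beta}.$$

Integrating in $x$ gives the upper bound in (13). The lower bound comes from $x\in B(y,1)$.

The same display shows that, in part 1, the posterior mean of $|X-y|^{\alpha/2}$ under $\pi_*$ is bounded uniformly in $y$.

**Step 2: the prior.** Fix $0<\eta\le0.1$ with $(1-2\eta)^\beta-(5\eta)^\beta\ge\frac34$. Define

$$L_k=2^k,\qquad a_k=3L_ke_1,\qquad\ell_k=L_k^{1-\beta},\qquad w_k=L_k^{1-\beta/2}.$$

Choose $k_0\ge1$ so that $\eta L_k\ge\max(2,\ell_k)$ for all $k\ge k_0$. Define $\mu_k$, which is a fixed power of $L_k$, by

$$\mu_k\,\ell_k\,w_k^{d-1}=\ell_k^2\,L_k^{-\sigma}. \tag{14}$$

The prior is

$$\pi=\sum_{k\ge k_0}\mu_kL_k^{-\gamma}e^{L_k^\beta}\;\pi_*(\cdot-a_k).$$

By (13), the $j$-th summand has marginal

$$m_j(y)\asymp\mu_jL_j^{-\gamma}(1+|y-a_j|)^\gamma\,e^{L_j^\beta-|y-a_j|^\beta}.$$

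In particular,

$$m_j(y)\lesssim e^{-\kappa|y-a_j|^\beta}\qquad\text{if }|y-a_j|\ge1.2L_j. \tag{15}$$

So $m=\sum_jm_j$ is finite, and it is integrable on every half-space $\{y\cdot e_1\le T\}$.

In part 1, $P_y$ is a mixture of the posteriors of the summands. Step 1 and (5) give $\sup_yN_y(P_y)<\infty$, so the risk is bounded.

In part 2, we have $m(y)\ge m_{k_0}(y)\gtrsim e^{-(2|y|)^\beta}$. By (15), for a large constant $K$, each atom $a_j$ with $L_j\ge K(1+|y|)$ has posterior mass $O(e^{-\kappa L_j^\beta})$. Hence $N_y(P_y)\lesssim(1+|y|)^{\alpha/2}$, and the risk is finite.

**Step 3: the valleys.** Let $y_\perp$ be the component of $y$ orthogonal to $e_1$. Define

$$S_k=\{y:\ |y\cdot e_1-4L_k|\le\ell_k\},\qquad V_k=\{y\in S_k:\ |y_\perp|\le w_k\}.$$

The point $4L_ke_1$ lies at distance $L_k$ from $a_k$ and at distance $L_{k+1}$ from $a_{k+1}$. We use the elementary estimate

$$(s^2+\rho^2)^{\beta/2}-s^\beta\asymp\min(s^{\beta-2}\rho^2,\ \rho^\beta).$$

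For $j\in\{k,k+1\}$, it gives

$$|y-a_j|^\beta-L_j^\beta\ge\kappa\min\big\{(|y_\perp|/w_k)^2,\ (|y_\perp|/w_k)^\beta\big\}-C\quad\text{on }S_k,$$

$$|y-a_j|^\beta=L_j^\beta+O(1)\quad\text{on }V_k.$$

Every other $j$ satisfies $|y-a_j|\ge1.9\max(L_j,L_k)$ on $S_k$. By (15), these terms together contribute $O(e^{-\kappa L_k^\beta})$, both pointwise and after integration over $S_k$. Using (14), we obtain

$$m\asymp\mu_k\ \text{ on }V_k,\qquad\int_{S_k}m\lesssim\mu_k|V_k|\asymp\ell_k^2L_k^{-\sigma}. \tag{16}$$

**Step 4: recurrence.** Take a smooth function of $y\cdot e_1$ that equals $1$ to the left of $S_k$, vanishes to its right, and has slope $O(1/\ell_k)$. By (16), its Dirichlet integral is $O(L_k^{-\sigma})$.

Multiply it by a smooth cutoff at radius $R$. This makes it compactly supported, at an extra cost that vanishes as $R\to\infty$, because $m$ is integrable on left half-spaces. Letting $k\to\infty$ proves (3).

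**Step 5: inadmissibility.** Let $\pi'\ge\delta_0$ be finitely supported, and write $\Delta=\Delta(\pi',P)=\int e$. Choose points

$$y_k\in V_k\ \text{ with }\ e(y_k)\le\Delta/|V_k|,\qquad z_j\in B(a_j+3\eta L_je_1,1)\ \text{ with }\ e(z_j)\lesssim\Delta.$$

Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,\frac12)$. For $j\in\{k,k+1\}$, put

$$\chi_j=\chi\Big(\frac{\cdot-a_j}{\eta L_j}\Big),\qquad\psi=\chi_j\,q(y_k-\cdot),\qquad g=\frac{\pi'(\psi)}{\pi(\psi)}.$$

The mass of the $j$-th peak in $B(a_j,1)$ gives $\pi(\psi)\gtrsim\mu_kL_k^{-\gamma}$. We apply Lemma A.3 twice, with this same $\psi$.

*At $y_k$*, take $\phi=\chi_j$, so that $\|\phi\|_*^2\asymp L_k^{-\alpha}$. By (16) and the definition of $\sigma$,

$$\big(\sqrt g-\sqrt{t(y_k)}\big)^2\lesssim\frac{L_k^{2\gamma-\alpha}}{\mu_k|V_k|}\,\Delta\asymp L_k^{2\gamma-\alpha-2(1-\beta)+\sigma}\Delta=L_k^{-\sigma}\Delta.$$

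*At $z_j$*, take $\phi=\chi_j\,q(y_k-\cdot)/q(z_j-\cdot)$. On the support of $\chi_j$,

$$(1-2\eta)L_j\le|y_k-x|\le CL_j,\qquad1\le|z_j-x|\le5\eta L_j.$$

So $\phi$ is smooth. By the choice of $\eta$, its derivatives of order at most $d+1$ are $O(L_j^Ce^{-3L_j^\beta/4})$. Lemma A.1(c) gives $\|\phi\|_*^2\lesssim L_j^Ce^{-3L_j^\beta/2}$.

We also have $m(z_j)\lesssim L_j^Ce^{L_j^\beta}$. Indeed, the peaks $i\le j$ are bounded by their heights, and (15) applies to the peaks $i>j$. Therefore

$$\big(\sqrt g-\sqrt{t(z_j)}\big)^2\lesssim L_j^Ce^{-L_j^\beta/2}\,\Delta\lesssim L_k^{-\sigma}\Delta.$$

Combining the two estimates,

$$\big|\sqrt{t(y_k)}-\sqrt{t(z_j)}\big|\lesssim L_k^{-\sigma/2}\sqrt\Delta,\qquad j\in\{k,k+1\}.$$

Sum these bounds along the chain $y_{k_0},z_{k_0+1},y_{k_0+1},z_{k_0+2},\dots$. Since $\pi'$ has finite support and $m(y_k)\asymp\mu_k$, we have $t(y_k)\to0$. Since $\pi'\ge\delta_0$, we have $t(y_{k_0})\ge\min_{V_{k_0}}q/m$. Hence

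$$0<\min_{V_{k_0}}\sqrt{q/m}\ \lesssim\ \sqrt\Delta\sum_{k\ge k_0}2^{-k\sigma/2}.$$

The regret is thus bounded away from zero, uniformly in $\pi'$. By Lemma 1, $P$ is inadmissible. ∎

### A.4 Proofs of Section 5

#### Proof of Corollary 9

Bounded risk implies moderation by Lemma 4.

Conversely, let $\pi$ be moderate and $\beta>1$. Then $\pi(B(z,r))\le K^{1+|z-y|}\pi(B(y,r))$, and $m(y)\gtrsim\pi(B(y,r))$. It follows that $m$ is finite and that

$$P_y(B(z,r))\lesssim e^{C|z-y|-\kappa|z-y|^\beta}.$$

By (5), $N_y(P_y)$ is bounded, and so is the risk.

Under bounded risk, Lemma 4 and a covering argument give $m(y)\asymp\pi(B(y,r))$. The last claim now follows from Theorem 6. ∎

#### Proof of Proposition 10

Let $A(u)=\delta_{-u}-q$, viewed in $\mathcal H$. Then $\mathbb EA(\epsilon)=0$ and $\|A(u)\|\lesssim1+|u|$. Put $\mu_i=\mathbb E[\epsilon_iA(\epsilon)]$, which is the measure $-u_iq(u)\,du$.

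These measures have mass zero and are linearly independent. Their Gram matrix is $\Gamma$, which is therefore positive definite.

Let $b\ge1$ and $\zeta(x)=(b^2+x^\top\Gamma^{-1}x)^{-1/2}$, so that $\pi_b=\zeta^{d-2}$. Below, constants do not depend on $x$ or $b$. For $j\le3$,

$$|\nabla^j\pi_b|\lesssim\zeta^j\pi_b,\qquad(1+C|v|)^{-1}\le\frac{\zeta(x+v)}{\zeta(x)}\le1+C|v|. \tag{17}$$

Fix $x$, and write $\zeta=\zeta(x)$, $g=\nabla\log\pi_b(x)$ and $H=\nabla^2\log\pi_b(x)$. Let $\mathbb E'$ denote expectation over $\epsilon'$. Given $Y=x+\epsilon$, the posterior is the law of $Y-\epsilon'$ reweighted by $W(1)$, where

$$W(s)=\frac{\pi_b(x+s(\epsilon-\epsilon'))}{\mathbb E'\,\pi_b(x+s(\epsilon-\epsilon'))}.$$

By (17), $|W'''(s)|\lesssim\zeta^3(1+|\epsilon|+|\epsilon'|)^C$ on $[0,1]$. Taylor's theorem gives

$$W(1)-1=-g^\top\epsilon'-\epsilon^\top H\epsilon'+p(\epsilon')+O\big(\zeta^3(1+|\epsilon|+|\epsilon'|)^C\big).$$

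Here $p$ is a quadratic polynomial whose coefficients are $O(\zeta^2)$ and do not depend on $\epsilon$.

After translation by $-Y$, the difference $P_Y-Q^0_Y$ becomes $D=\mathbb E'[(W(1)-1)A(\epsilon')]$, and $\delta_x-Q^0_Y$ becomes $A(\epsilon)$. The terms of $D$ that do not depend on $\epsilon$ are orthogonal to $A(\epsilon)$ in expectation. All moments of $\epsilon$ are finite, so

$$R(x,P)-R(x,Q^0)=\mathbb E\|D\|^2-2\,\mathbb E\langle D,A(\epsilon)\rangle=g^\top\Gamma g+2\operatorname{tr}(\Gamma H)+O(\zeta^3).$$

Differentiating $\log\pi_b$ gives

$$g^\top\Gamma g+2\operatorname{tr}(\Gamma H)=(d-2)\big[(d+2)\,\zeta^4\,x^\top\Gamma^{-1}x-2d\,\zeta^2\big]\le-(d-2)^2\zeta^2.$$

Since $\zeta\le1/b$, the risk difference is negative at every $x$ once $b$ is large. The risk of $Q^0$ is a finite constant, so $P$ has bounded risk.

Finally, fix such a $b$. By (17), $m(y)\asymp(1+|y|)^{2-d}$, so (4) holds. A cutoff that is linear in $\log|y|$ between the radii $R$ and $R^2$, suitably smoothed, has Dirichlet integral $O(1/\log R)$. Thus $m$ is recurrent, and Theorem 6 gives admissibility. ∎
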